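# A Two-Thirds Law and a Critical Batch Size for the SimCLR Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

The SimCLR loss serves as a surrogate for the contrastive zero-one risk, the probability that a negative sample outranks the positive one. Recent PAC-Bayesian work certifies both quantities. A small loss implies a small risk, and we study the converse. If a representation has risk $\rho$, how small a loss can the best projection head and temperature reach at batch size $m$? We prove that the worst-case answer is $\Theta(\min\{1,(m\rho)^{2/3}\}\log m)$, with universal constants. Two separate heads always reach $O(\log(1+m\rho))$, so the exponent $2/3$ and the factor $\log m$ are the price of sharing one head between the views. Beyond the critical batch size $1/\rho$, the best encoder may remove only a fraction $O(1/(m\rho))$ of the loss of a constant encoder, and this order is sharp for $\rho\le m^{-2/3}$. Up to logarithms, the same batch size decides whether minimizing the loss is guaranteed to produce a small risk.

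## 1 Introduction

SimCLR [2] trains an encoder to pick out the second view of a sample from a batch of candidates. Its loss depends on the batch size and on a temperature. The contrastive zero-one risk [3] depends on neither, since it only records how similarities are ordered. Van Elst and Ghoshdastidar [1] obtain non-vacuous certificates for both quantities, and motivate the second by regarding the SimCLR loss as its surrogate.

A useful surrogate has two properties. A small loss should force a small risk, which is elementary here. Conversely, whenever a small risk is attainable, a small loss should be attainable too.

Existing theory avoids the second issue by allowing arbitrary similarity scores. In the limit of infinitely many negatives, Li, Wei, Yang and Ying [4] bound the excess ranking risk by the square root of the excess loss over all measurable scores. Li, Zhang, Ying and Zhou [5] show that two separate encoders can make that excess loss vanish. Whiteley [6] compares the finite-batch loss with its limit. SimCLR, however, applies one encoder to both views, so its score is a positive semidefinite (PSD) kernel. Such scores are not universal [7], and the results above do not bound the resulting approximation error.

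Two other lines of work supply ingredients of our examples. HaoChen et al. [8] relate alignment to the spectrum of the augmentation graph. Arora et al. [9] and Ash et al. [10] identify collisions between an anchor and its negatives as a cost of large batches, although Awasthi et al. [11] show that more negatives need not harm the optimal encoder in a latent class model. We know of no earlier bound on the attainable SimCLR loss in terms of the zero-one risk.

| | $m\rho\le1$ | $1\le m\rho\le m^{1/3}$, $m$ large |
|---|---|---|
| Two heads (Proposition 1) | $O(m\rho)$ | at most $1+\log(1+m\rho)$ |
| One head (Theorems 2 and 3) | $\Theta\big((m\rho)^{2/3}\log m\big)$ | $\big(1-\Theta(\tfrac1{m\rho})\big)\log m$ |

*Table 1: The best attainable loss, in the worst case over distributions and representations with zero-one risk at most $\rho$. A constant encoder has loss $\log m$.*

### Motivation and contributions

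We ask what a bound on the zero-one risk guarantees about the SimCLR loss, once the projection head and the temperature may be chosen freely. Theorem 2, our main result, answers this up to universal constants for every batch size and every risk level. Theorem 3 measures the improvement over $\log m$ that survives when $m$ exceeds $1/\rho$.

These results have consequences for the learned encoder. Minimizers of the loss have risk $O((m\rho)^{2/3})$ whenever some encoder has risk $\rho$ (Corollary 1). The implied condition $m\ll1/\rho$ is nearly necessary: minimizers can rank at chance level for all $m\ge\rho^{-1}\log^4(1/\rho)$ (Theorem 4).

Section 2 fixes the setting and Section 3 contains the results and proofs. Section 4 gives a numerical instance, and Section 5 discusses limitations.

## 2 Preliminaries

### 2.1 SimCLR framework

**Data distribution.** The positive pair $(x,x^+)$ is exchangeable with marginal $\mu$. We write $x_0=x^+$. The negatives $x_1,\dots,x_{m-1}$, where $m\ge2$, are i.i.d. from $\mu$ and independent of the pair. We call the distribution an *augmentation model* if $x$ and $x^+$ are i.i.d. given a latent sample. Our upper bounds do not need this property, and all our examples have it.

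**Contrastive loss.** For a score $s$, let
$$L(s)=\mathbb E\Big[\log\sum_{k=0}^{m-1}e^{s(x,x_k)}-s(x,x^+)\Big].$$
An *encoder* $g$ is a measurable map into a unit sphere of any finite dimension. We write $L(g,\tau)$ for the loss of the score $g(x)^\top g(x')/\tau$. This is the population SimCLR loss of [1].

**Contrastive zero-one risk.** Let
$$R(f)=\mathbb P\big(f(x)^\top f(x^+)<f(x)^\top f(x_1)\big).$$
A constant encoder has $R=0$, so a converse bound must exclude ties. We call $f$ *tie-free* if $f(x)^\top f(x_1)$ has an atomless law given $x$, almost surely.

If $M$ negatives outrank the positive, the integrand of $L$ is at least $\log(1+M)\ge\frac{M}{m-1}\log m$. Hence every encoder satisfies
$$R(g)\log m\le L(g,\tau).\tag{1}$$

**Projection heads.** A *head* is a measurable map between unit spheres. Define
$$L^*(f)=\inf_{h,\tau}L(h\circ f,\tau),\qquad L^*=\inf_{g,\tau}L(g,\tau).$$
Then $L^*\le L^*(f)\le\log m$. We prove upper bounds for $L^*(f)$ and lower bounds for $L^*$.

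### 2.2 Entropy and spectral tools

**Notation.** The symbol $\lesssim$ hides a universal constant. On a finite probability space $(V,\mu)$, a kernel $T$ acts on $L^2(\mu)$ by $T\varphi(a)=\int T(a,b)\varphi(b)\,d\mu(b)$. Its Schatten norms are written $\|T\|_p$. In particular $\|T\|_2^2=\iint T^2$, and $\|T\|_\infty$ is the operator norm.

**Selection rules.** A *rule* is a random index $J\in\{0,\dots,m-1\}$ whose law may depend on $(x,x_0,\dots,x_{m-1})$. Let $\operatorname{Ent}(J)$ be its conditional entropy given this tuple. The Gibbs variational formula gives
$$L(s)=\max_J\big\{\operatorname{Ent}(J)+\mathbb E\,s(x,x_J)-\mathbb E\,s(x,x^+)\big\}.\tag{2}$$

**Theorem 1** (Ramanujan multigraphs [12]). *For all $N\ge2$ and $D\ge3$, some average $P$ of $D$ permutation matrices of size $N$ satisfies $\|P\varphi\|\le\frac{2\sqrt{D-1}}{D}\|\varphi\|$ for every $\varphi\perp\mathbf 1$.*

## 3 Converse Surrogate Bounds for Contrastive Learning

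Throughout this section, $\rho\in(0,1]$ and $\lambda=m\rho$.

### 3.1 Below the critical batch size

**Theorem 2** (Two-thirds law). *There are universal constants $c,C>0$ such that the following hold for all $m\ge2$.*

*(a) For every distribution and every tie-free $f$ with $R(f)\le\rho$,*
$$L^*(f)\le C\lambda^{2/3}\log m.$$

*(b) If $\lambda\le1$, there are an augmentation model and a tie-free $f$ with $R(f)\le\rho$ such that*
$$L^*\ge c\lambda^{2/3}\log m.$$

For $\lambda>1$, the example with risk $1/m$ shows that the worst case has order $\log m$. For comparison, let $L_2^*(f)$ be the infimum of the loss over scores $h_1(f(x))^\top h_2(f(x'))/\tau$ with two heads.

**Proposition 1** (Separate heads). *If $f$ is tie-free and $R(f)\le\rho$, then $L_2^*(f)\le\min\{\pi\lambda,\ 1+\log(1+\lambda)\}$.*

**Remark 1.** Our upper bounds use only that each negative has law $\mu$ and is independent of the positive pair. They therefore hold for the original loss of [2], which has $2(m-1)$ negatives, with $2m-1$ in place of $m$.

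#### 3.1.1 Reduction to a dual problem

The upper bounds are continuous in $\rho$, so we may assume $R(f)<\rho$.

**Lemma 1** (finite reduction). *Let $f$ be tie-free with $R(f)<\rho$. Up to a null set, the sphere has a finite partition $V$ into cells of positive mass with the following properties, where each view $x$ is identified with the cell of $f(x)$.*

*(i) There is $u_0:V^2\to(0,1]$ with $\mathbb E\,u_0(x,x^+)\le\rho$ and $\mu\{b:u_0(a,b)\le t\}\le t$ for all $a\in V$ and $t>0$.*

*(ii) If $K$ is a PSD kernel on $V$ and $\tau\max_aK(a,a)\le1$, then $\inf_hL(h\circ f,\tau)\le L(K)$.*

*Proof.* Take cells of diameter at most $\delta$, with representatives $p_a$. Set $u_0(a,b)=\mu\{b':p_a^\top p_{b'}\ge p_a^\top p_b\}$. The mass bound follows by considering the lowest-scoring $b$ with $u_0(a,b)\le t$. Moreover,
$$\mathbb E\,u_0(x,x^+)\le\mathbb P\big(f(x)^\top f(x_1)\ge f(x)^\top f(x^+)-4\delta\big).$$
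Since $f$ is tie-free, the right side tends to $R(f)$ as $\delta\to0$. This proves (i).

For (ii), write $K(a,b)=v_a^\top v_b$. The law of $f(x)$ is atomless, so $V$ can be refined into finitely many pieces of mass at most $\delta'$. Send a piece $o$ of the cell $a$ to
$$\big(\sqrt\tau\,v_a,\ \sqrt{1-\tau\|v_a\|^2}\;e_o\big),$$
where the $e_o$ are orthonormal. The resulting score equals $K$, plus a term in $[0,1/\tau]$ when the two views share a piece. On the positive, this term can only lower the loss. On the negatives it costs at most $m\delta'/\tau$ in expectation. Let $\delta'\to0$. ∎

The symmetric function $u(a,b)=\max\{u_0(a,b),u_0(b,a)\}$ satisfies
$$\mathbb E\,u(x,x^+)\le2\rho,\qquad\mu\{b:u(a,b)\le t\}\le t.\tag{3}$$

*Proof of Proposition 1.* Two heads realize any score $s$ on $V$. Indeed, for small $\tau$, take $h_1(a)=(e_a,0)$ and complete $\tau s(\cdot,b)$ to a unit vector $h_2(b)$ using one more coordinate.

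Write $U_k=u_0(x,x_k)$. Given the positive pair, each $U_k$ with $k\ge1$ stochastically dominates a uniform variable on $[0,1]$. For $s=-u_0/\rho$, Jensen's inequality therefore gives $L(s)\le1+\log(1+m\rho)$. For $s=-2\log u_0$,
$$L(s)\le\sum_{k\ge1}\mathbb E\log\Big(1+\frac{U_0^2}{U_k^2}\Big)\le m\,\mathbb E\int_0^\infty\log\Big(1+\frac{U_0^2}{t^2}\Big)dt\le\pi\lambda.\qquad∎$$

Call a rule on $V$ *admissible* if $\mathbb E[\varphi(x)\varphi(x_J)]\ge\mathbb E[\varphi(x)\varphi(x^+)]$ for every $\varphi:V\to\mathbb R$.

**Lemma 2** (duality). $\displaystyle\inf_{K\succeq0}L(K)=\max_{J\text{ admissible}}\operatorname{Ent}(J)$.

*Proof.* The conditional laws of rules form a finite product of simplices. The expression in (2) is continuous, concave in the rule and affine in $K$. By Sion's minimax theorem [13], the infimum and the maximum commute. The infimum of $\mathbb EK(x,x_J)-\mathbb EK(x,x^+)$ over the PSD cone is $0$ for an admissible rule and $-\infty$ otherwise. ∎

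#### 3.1.2 Upper bound

We show that an admissible rule rarely selects a negative. This needs two operator inequalities. The first uses the nonnegativity of triangle counts, a familiar device in spectral graph theory (see [15] for related arguments). The second is an instance of real interpolation [16].

**Lemma 3** (cubic comparison). *Let $A$ and $H$ be symmetric kernels. If $A$ is entrywise nonnegative and $H\succeq A$, then $\|H-A\|_3\le3\|H\|_3$.*

*Proof.* By monotonicity of eigenvalues, the cubes of the positive eigenvalues of $A$ sum to at most $\|H\|_3^3$. Since $\operatorname{tr}A^3\ge0$, so do the absolute cubes of its negative eigenvalues. Thus $\|A\|_3\le2^{1/3}\|H\|_3$. ∎

**Lemma 4** (summing over scales). *If $\|T_j\|_\infty\le b_j:=2^{j/2}b_0$ for $j=0,\dots,n$, where $b_0>0$, then $\|\sum_jT_j\|_3^3\lesssim\sum_jb_j\|T_j\|_2^2$.*

*Proof.* Let $\nu(t)$ be the number of singular values of $\sum_jT_j$ above $t$. The terms with $b_j\le t/8$ have total operator norm at most $t/2$. Hence, by the Cauchy–Schwarz inequality,
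$$t^2\nu(t)\le4\Big(\sum_{b_j>t/8}\|T_j\|_2\Big)^2\lesssim t^{-1/2}\sum_{b_j>t/8}b_j^{1/2}\|T_j\|_2^2.$$
Insert this into $\|\sum_jT_j\|_3^3=3\int_0^\infty t^2\nu(t)\,dt$. ∎

Say that a pair has *level* $0$ if $u\le\rho$, and level $j\ge1$ if $2^{j-1}\rho<u\le2^j\rho$. Let $F_j$ be the event that $(x,x^+)$ has level $j$. Only finitely many levels occur, and (3) gives
$$\sum_j2^j\,\mathbb P(F_j)\le5.\tag{4}$$

**Lemma 5** (misses at each level). *Every admissible rule satisfies $\mathbb P(F_j,\,J\ne0)\lesssim2^{j/2}\lambda$ for all $j$.*

*Proof.* For $a\in V$, define
$$\eta_j(a)=\mathbb P(F_j\mid x=a),\qquad r_j(a)=\mathbb P(F_j,\,J\neq0\mid x=a),$$
$$\Lambda(a)=\sum_j2^j\eta_j(a),\qquad z(a)^2=\sum_j2^{-j}r_j(a)^2,\qquad Z^2=\int z^2\,d\mu.$$
Then $\Lambda\ge1$ and $\int\Lambda\,d\mu\le5$. Since $\int r_j\,d\mu\le2^{j/2}Z$, it suffices to prove $Z\lesssim\lambda$. We may assume $Z>0$.

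*Step 1: the kernels of a miss.* Set
$$T_j(a,b)=\frac{\mathbb P(x=a,\ x_J=b,\ F_j,\ J\ne0)}{\mu(a)\mu(b)},\qquad A_0(a,b)=\frac{\mathbb P(x=a,\ x^+=b,\ J\ne0)}{\mu(a)\mu(b)}.$$
The row integrals of $T_j$ equal $r_j$. A union bound over the negatives gives $T_j(a,b)\le m\eta_j(a)$. Therefore
$$\int T_j(a,b)^2\,d\mu(b)\le m\,\eta_j(a)r_j(a).\tag{5}$$

Let $H$ and $A$ be the symmetric parts of $\sum_jT_j$ and $A_0$, and let $B=H-A$. The event $J=0$ contributes equally to both sides of the admissibility condition, so $B\succeq0$. Also $B(a,a)\le H(a,a)\le m$.

The number $r_j(a)$ is the integral of $A_0(a,\cdot)\le2A(a,\cdot)$ over the level-$j$ partners of $a$. These sets are disjoint and have mass at most $2^j\rho$. The Cauchy–Schwarz inequality gives
$$Z^2\le4\rho\|A\|_2^2.\tag{6}$$
We will show that $\|H\|_2^2\lesssim mZ$ and $\|B\|_2^2\lesssim mZ$. Then (6) yields $Z^2\lesssim\lambda Z$, as required.

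*Step 2: the norm of $H$.* Use (5), together with $r_j\le2^{j/2}z$ and $\eta_j\le\min\{1,2^{-j}\Lambda\}$, to get
$$\Big\|\sum_jT_j(a,\cdot)\Big\|_{L^2(\mu)}\le\sqrt{mz(a)}\sum_j\min\big\{2^{j/4},\ \Lambda(a)^{1/2}2^{-j/4}\big\}\lesssim\sqrt{mz(a)}\,\Lambda(a)^{1/4}.$$
Hence $\|H\|_2^2\lesssim m\int z\Lambda^{1/2}\,d\mu\lesssim mZ$.

*Step 3: diagonal blocks of $B$.* The rows and columns of $T_j$ may be very uneven, so we sort the cells by weight. Define
$$\sigma(b)=\sum_j2^{-j}\int T_j(a,b)r_j(a)\,d\mu(a),\qquad W=\Lambda+\frac{z^2+\sigma}{Z^2}.$$
We have $\int\sigma\,d\mu=Z^2$, so $W\ge1$ and $\int W\,d\mu\le7$. For $i\ge1$, let $V_i=\{2^{i-1}\le W<2^i\}$ and $t_i=2^i\mu(V_i)$. Then $\sum_it_i\le14$. A superscript $(i)$ denotes restriction to $V_i\times V_i$.

The kernel $(T_j^{(i)})^*T_j^{(i)}$ is symmetric and nonnegative. Its row integral at $b\in V_i$ is at most $2^j\sigma(b)\le2^{i+j}Z^2$. Thus
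$$\|T_j^{(i)}\|_\infty\le b_j:=2^{(i+j)/2}Z.$$
On $V_i$ we also have $r_j\le b_j$. By (5),
$$\sum_jb_j\|T_j^{(i)}\|_2^2\le m\int_{V_i}\sum_jb_j^2\eta_j\,d\mu=m2^iZ^2\int_{V_i}\Lambda\,d\mu\le m2^iZ^2t_i.$$
Lemma 4 bounds $\|H^{(i)}\|_3^3$ by a multiple of this quantity, and Lemma 3 transfers the bound to $B^{(i)}$. Since $B^{(i)}$ is PSD with diagonal at most $m$, we obtain
$$\|B^{(i)}\|_3^3\lesssim m2^iZ^2t_i,\qquad\|B^{(i)}\|_1\le m2^{-i}t_i.\tag{7}$$

*Step 4: summing the blocks.* Let $\Pi_i$ be multiplication by $\mathbf 1_{V_i}$, and let $G_i=B^{1/2}\Pi_iB^{1/2}$. Then $B=\sum_iG_i$, and $G_i$ has the same nonzero eigenvalues as $B^{(i)}$. For $i\le l$, Hölder's inequality and (7) give
$$\operatorname{tr}(G_iG_l)\le\|G_i\|_3\|G_l\|_{3/2}\le\|G_i\|_3\|G_l\|_1^{1/2}\|G_l\|_3^{1/2}\lesssim mZ\,2^{-(l-i)/3}\,t_i^{1/3}t_l^{2/3}.$$
Since $t_i^{1/3}t_l^{2/3}\le t_i+t_l$, summation yields $\|B\|_2^2\lesssim mZ\sum_it_i\lesssim mZ$. ∎

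*Proof of Theorem 2(a).* By Lemmas 1 and 2, it suffices to bound the entropy of an admissible rule. Let $p_j=\mathbb P(F_j)$ and $\beta_j=\mathbb P(F_j,J\ne0)\le p_j$.

The entropy of $J$ given the whole tuple is at most its entropy given only the level. The binary entropy of $p$ is at most $p(1+\log\frac1p)\le4p^{3/4}$. Therefore
$$\operatorname{Ent}(J)\le\sum_j\big(4\beta_j^{3/4}p_j^{1/4}+\beta_j\log m\big)\le(4+\log m)\sum_j\beta_j^{3/4}p_j^{1/4}.$$
By Lemma 5 and (4), the last sum is at most a constant times
$$\sum_j\min\{\lambda^{3/4}2^{j/8},\ 2^{-j}\}\lesssim\lambda^{2/3},$$
because the two geometric sequences cross at $2^{-j}=\lambda^{2/3}$. ∎

#### 3.1.3 Lower bound

In all our examples a view is a pair $(a,t)$. The *type* $a$ is uniform on a set of size $N$. The *noise* $t$ is uniform on $[0,1]$, and is drawn independently for each view.

**Lemma 6** (an encoder that ranks well). *Let $E_1\subseteq E_2$ be symmetric reflexive relations on types, in which each type has at most $n_1$ and $n_2\ge n_1$ partners respectively. Suppose that the types of the positive pair always lie in $E_2$, and lie in $E_1$ with probability at least $1-\eta$. Then some tie-free $f$ has $R(f)\le(n_1+\eta(n_2-n_1))/N$.*

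*Proof.* Let $\delta=1/(16N)$. Consider the matrix with unit diagonal whose other entries are $8\delta$ on $E_1$, $4\delta$ on $E_2\setminus E_1$, and $0$ elsewhere. It is diagonally dominant, so it is the Gram matrix of unit vectors $v_a$. Set
$$f(a,t)=\big(\sqrt{1-\delta}\,v_a,\ \sqrt\delta\cos2\pi t,\ \sqrt\delta\sin2\pi t\big).$$
The noise makes $f$ tie-free, and is too small to reorder distinct Gram values. A positive in $E_i$ can therefore be outranked only by a negative in $E_i$. ∎

Let $\mathcal S_D$ be the following augmentation model. The latent sample is a uniform row of the matrix $P$ in Theorem 1, and each view draws its type from that row. The two types have joint law $P^\top P/N$, and each type has at most $D^2$ partners, itself included.

Given $(g,\tau)$, let $\psi_a=\tau^{-1/2}\int_0^1g(a,t)\,dt$. Let $\bar\psi$ be the average of these vectors, and let $v=\frac1N\sum_a\|\psi_a-\bar\psi\|^2$. The mean score of two views, minus $\|\bar\psi\|^2$, is
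$$\begin{cases}v&\text{for equal uniform types},\\0&\text{for independent uniform types},\\-v/(N-1)&\text{for a uniform pair of distinct types},\\\text{in }[0,4v/D]&\text{under }\mathcal S_D.\end{cases}\tag{8}$$

A *collision* occurs when some negative has the type of the anchor. This event is independent of the positive pair. Its probability $\theta=1-(1-1/N)^{m-1}$ satisfies, by Bernoulli's inequality,
$$\frac{m-1}{N+m-2}\le\theta\le\frac mN,\qquad\frac{1-\theta}{N-1}\le\frac{\theta}{m-1}.\tag{9}$$

*Proof of Theorem 2(b).* Take $N=\lceil65/\rho\rceil$, so that $\theta\ge m/(4N)\ge\lambda/264$. Let $D=\lceil(9/\theta)^{1/3}\rceil\ge3$ and $\eta=D^{-2}$. Consider the augmentation model
$$(1-\eta)\,\mathcal S_8+\eta\,\mathcal S_D.$$
Lemma 6, with $n_1=64$ and $n_2=64+D^2$, gives $R(f)\le65/N\le\rho$.

Fix $(g,\tau)$ and apply (2) to each component. Under $\mathcal S_D$, choose $J$ uniformly. By (8), the loss is at least $\log m-4v/D$. Under $\mathcal S_8$, choose the first colliding negative if there is one, and $J=0$ otherwise. The loss is then at least $\theta(v-v/2)$. Hence
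$$L(g,\tau)\ge\eta\log m+v\Big(\frac{(1-\eta)\theta}{2}-\frac4{D^3}\Big).$$
The bracket is nonnegative, because $\eta\le1/9$ and $\theta\ge9/D^3$. Finally, $\eta\ge\frac14(\theta/9)^{2/3}\gtrsim\lambda^{2/3}$. ∎

In this example, aligning the rare pairs from $\mathcal S_D$ requires large self-similarities. Collisions then charge at least as much to the common pairs as the rare pairs gain.

### 3.2 Above the critical batch size

For $\lambda\ge1$ the worst-case loss has order $\log m$, so the informative quantity is the improvement over a constant encoder.

**Theorem 3** (Residual gain). *(a) If $\lambda\ge1$, every tie-free $f$ with $R(f)\le\rho$ satisfies*
$$L^*(f)\le\log m-\frac1{20\lambda}\log\frac{m}{272\lambda^2}.$$

*(b) If $\lambda\ge200$, there are an augmentation model and a tie-free $f$ with $R(f)\le\rho$ such that*
$$L^*\ge\Big(1-\frac{200}{\lambda}\Big)\log m.$$

**Remark 2.** For fixed $\delta>0$ and large $m$, the two bounds determine the worst-case gain up to constants when $\lambda\le m^{1/2-\delta}$. For $\rho=m^{\delta-1}$, two heads reach $\delta\log m+O(1)$, while every shared encoder may be stuck at $\log m-o(1)$.

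*Proof of (a).* We may assume $b:=\log(m/(100\lambda^2))>0$, since otherwise the claim follows from $L^*(f)\le\log m$. Let $G=\mathbf 1\{u\le4\rho\}$ and $s=b/(10\lambda)$. By (3), $\mathbb E\,G(x,x^+)\ge1/2$, and the row integrals of $G$ are at most $4\rho$.

In the spirit of the Alon–Boppana bound [14], we complete a square of operators:
$$K=\frac s{2m}(\mathrm{Id}+2mG)^2=\frac{s}{2m}\mathrm{Id}+K_0,\qquad K_0=2sG+2msG^2.$$
Here $\mathrm{Id}(a,a')=\mathbf 1\{a=a'\}/\mu(a)$. The entries of $K_0$ lie between $0$ and $s(2+8\lambda)\le b$, and $\mathbb EK_0(x,x_1)\le4\rho b$. By convexity, $\mathbb Ee^{K_0(x,x_1)}\le1+4\rho e^b$ and $e^{2s}\le1+e^b/5$.

Lowering the score of the positive to $2sG(x,x^+)$ can only increase the loss. Removing the identity term from the negatives changes it by at most $(m-1)\frac s{2m}\mathbb E\,\mathrm{Id}(x,x_1)\le s/2$. Jensen's inequality now gives
$$L(K)\le\frac s2-s+\log(m+5\lambda e^b)\le\log m-\frac{b-1}{20\lambda}.$$
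Apply Lemma 1(ii), and note that $100e<272$. ∎

*Proof of (b).* Use $\mathcal S_D$. Let $J$ be the first colliding negative if there is one, and a uniform index otherwise. Then $\operatorname{Ent}(J)=(1-\theta)\log m$. By (2), (8) and (9),
$$\begin{aligned}L(g,\tau)&\ge(1-\theta)\log m+v\Big(\theta-\frac{m-1}{m}\cdot\frac{1-\theta}{N-1}-\frac4D\Big)\\&\ge(1-\theta)\log m+v\Big(\frac{m-1}m\,\theta-\frac4D\Big).\end{aligned}\tag{10}$$
Take $l=\lfloor\lambda/100\rfloor$, $N=lm$ and $D=5(l+1)$. Since $m\ge\lambda\ge200$, (9) gives
$$\frac{m-1}m\,\theta\ge\frac{(1-1/m)^2}{l+1}\ge\frac4D,\qquad\theta\le\frac1l\le\frac{200}\lambda.$$
Lemma 6 gives $R(f)\le D^2/N\le100l/m\le\rho$. ∎

### 3.3 Zero-one risk of the minimizers

The infimum $L^*$ need not be attained, so we consider *minimizing sequences*, for which $L(g_n,\tau_n)\to L^*$. Inequality (1) and Theorem 2(a) give the following guarantee.

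**Corollary 1.** *If some tie-free encoder has risk at most $\rho$, then every minimizing sequence satisfies $\limsup_nR(g_n)\le C(m\rho)^{2/3}$.*

The range $m\ll1/\rho$ in which this is useful cannot be extended by more than a polylogarithmic factor.

**Theorem 4** (Necessity of the batch size condition). *For every $\varepsilon>0$ there are arbitrarily small $\rho$, each with an augmentation model having a tie-free encoder of risk at most $\rho$, such that the following holds. For every $m\ge\rho^{-1}\log^4(1/\rho)$, every minimizing sequence satisfies*
$$\liminf_nR(g_n)\ge\tfrac12-2\varepsilon.$$

*Proof.* A type $(y,\omega)$ has two independent parts. The first is highly informative, but collisions will force its effect on the score to be negligible. The second is barely informative, and will decide the ranking.

*Step 1: the model.* Let $\Omega=\{\pm1\}^d$, a group under coordinatewise multiplication. Each view is an independently corrupted copy of a uniform latent element, so that $w_0=\omega\omega^+$ has i.i.d. coordinates with mean $\tanh\alpha>0$. The density of $w_0$ is proportional to $e^{\kappa^*(w)}$, where $\kappa^*(w)=\alpha\mathbf 1^\top w$. The score $\kappa^*(\omega\omega')=\alpha\,\omega^\top\omega'$ is PSD. For a negative, $w_k=\omega\omega_k$ is uniform. Fix $d$ large and then $\alpha$ small, so that
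$$\mathbb P\big(\kappa^*(w_1)-\kappa^*(w_0)\ge2\alpha\big)\ge\tfrac12-\varepsilon.\tag{11}$$

Let $q$ be a large prime and $r=\lfloor\sqrt q\,(\log q)^{-2/3}\rfloor$. Draw a latent line in $\mathbb F_q^r$ through a uniform point, with direction $(1,s,\dots,s^{r-1})$ for a uniform $s\in\mathbb F_q$. Let $y$ and $y^+$ be independent uniform points of this line. Each $y$ has at most $q^2$ partners, so Lemma 6 gives an encoder with risk at most $\rho:=q^{2-r}$.

Put $N=2^dq^r$ and $\zeta=(r+2)/q$. As $q\to\infty$, we have $\zeta\log N\to0$ and eventually $\rho^{-1}\log^4(1/\rho)\ge2N$. We may thus assume $m\ge2N$ and $\zeta\le1/2$. All later requirements on $q$ are independent of $m$.

*Step 2: symmetrization.* Suppose $L(g,\tau)=L^*+\delta$ with $\delta\le1$. Average the PSD kernel $\psi_a^\top\psi_b$ over the group of maps $(y,\omega)\mapsto(cy+y',\omega\omega')$, $c\ne0$, which preserves the model. The result is a PSD kernel $K$ whose value at $((y,\omega),(y',\omega'))$ has the form $\kappa(y'-y,\omega\omega')$.

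Let $\pi^K$ and $\pi^g$ be the softmax vectors of the two scores over the $m$ candidates. The difference of the two scores of any candidate has mean zero against every invariant function of the types, and in particular against $1$ and $\pi^K_k$. Consequently
$$L(g,\tau)-L(K)=\mathbb E\,\mathrm{KL}(\pi^K\|\pi^g).$$
The construction of Lemma 1(ii), with pieces cut along the noise, shows that $L^*\le L(K)$ and $L^*\le L(\kappa^*)$. Hence
$$\mathbb E\,\mathrm{KL}(\pi^K\|\pi^g)\le\delta,\qquad L(K)\le\min\{\log m,\ L(\kappa^*)\}+\delta.\tag{12}$$

Expand $\kappa$ in characters of $\mathbb F_q^r$ and use its invariance under scalars. This gives
$$\kappa(y,w)=\kappa_0(w)+\Psi(y,w),\qquad\Psi(y,w)=\sum_{\xi\ne0}\kappa_\xi(w)\chi_\xi(y),$$
where $\chi_\xi(y)$ equals $1$ if $\xi\cdot y=0$ and $-1/(q-1)$ otherwise. Each $\kappa_\xi$, including $\kappa_0$, is positive definite on $\Omega$, so $|\kappa_\xi|\le\kappa_\xi(\mathbf 1)$.

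Let $M=\Psi(0,\mathbf 1)$, and let $\Psi_k$ be the value of $\Psi$ on the pair $(x,x_k)$. A nonzero polynomial of degree less than $r$ has fewer than $r$ roots, so $\mathbb P(\xi\cdot(y^+-y)=0)\le r/q$ for $\xi\ne0$. Therefore
$$\mathbb E|\Psi_k|\le M\zeta\quad(k\ge0),\qquad\mathbb E[\Psi_k\mid w_0,\dots,w_{m-1}]=0\quad(k\ge1).\tag{13}$$

*Step 3: collisions bound $M$.* Let $\Delta=\kappa(0,\mathbf 1)-K(x,x^+)\ge0$. By (13), $\mathbb E\Delta\ge M(1-\zeta)\ge M/2$. The number $X$ of colliding negatives is binomial and independent of $\Delta$, and $\mathbb E\frac1{1+X}\le N/m\le\frac12$. Jensen's inequality gives
$$L(K)\ge\mathbb E\log(1+Xe^\Delta)\ge\mathbb E\Big[\log(1+X)+\frac{X\Delta}{1+X}\Big]\ge\log\frac mN+\frac M4.$$
By (12), $M\le4(1+\log N)$. Thus $M\zeta\to0$ as $q\to\infty$.

*Step 4: identification of $\kappa_0$.* Let $\pi^0$ and $\pi^*$ be the softmax vectors of $\kappa_0$ and $\kappa^*$. Using the rule $\pi^0$ in (2), together with (13), gives $L(K)\ge L(\kappa_0)-M\zeta$. Since $e^{\kappa^*}$ is proportional to the density of $w_0$, symmetrizing over the candidates gives
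$$\mathbb E\,\mathrm{KL}(\pi^*\|\pi^0)=L(\kappa_0)-L(\kappa^*)\le\delta+M\zeta.$$

For large $q$, with probability at least $1/2$, each $w\in\Omega$ occurs at least $2^{-d-1}m$ times among the $w_k$. On some such outcome the divergence is at most $2(\delta+M\zeta)$. On that outcome, $\pi^*$ gives each set $\{k:w_k=w\}$ a mass bounded below in terms of $d$ and $\alpha$. The ratio of its $\pi^0$-mass to its $\pi^*$-mass is proportional to $e^{\kappa_0(w)-\kappa^*(w)}$. By Pinsker's inequality, $\kappa_0-\kappa^*$ therefore has oscillation at most $\alpha/2$, once $q$ is large and $\delta$ is small.

*Step 5: conclusion.* By (13) and Markov's inequality, $\mathbb P(|\Psi_0|+|\Psi_1|>\alpha/2)\le\varepsilon$ for large $q$. Combining this with (11) and Step 4,
$$\mathbb P\big(\log(\pi_1^K/\pi_0^K)\ge\alpha\big)\ge\tfrac12-2\varepsilon.$$
Now fix $q$ and $m$, and let $\delta\to0$ along the minimizing sequence. By Steps 3 and 4 the oscillation of $K$ stays bounded, so the entries of $\pi^K$ stay bounded away from zero. By (12) and Pinsker's inequality, $\log(\pi_1^g/\pi_0^g)-\log(\pi_1^K/\pi_0^K)$ tends to zero in probability. Since $R(g)=\mathbb P(\pi_1^g>\pi_0^g)$, the theorem follows. ∎

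## 4 Numerical Illustration

The separation is visible at practical batch sizes. Take $m=4096$ and the model $\mathcal S_{20}$ with $N=18300$. Lemma 6 gives an encoder with risk below $0.022$. For scale, the smallest CIFAR-10 test risk reported in [1] is $0.0199$.

Here $\theta\approx0.2005$, so the last bracket in (10) is positive. Every shared encoder, in any dimension and at any temperature, therefore has loss above $6.6$. By Proposition 1, two heads reach a loss below $5.6$. A constant encoder has loss about $8.32$.

## 5 Discussion and Future Work

**Reading the two certificates.** A small certified zero-one risk can coexist with a SimCLR loss close to $\log m$, even with unlimited data, capacity and optimization. A large certified loss therefore does not by itself show that a representation ranks poorly, or that the certificate is loose.

**Scope.** The results concern population quantities and worst-case distributions. They do not say that large batches harm any particular dataset. The upper bounds place no limit on the dimension of the head, and we have not optimized the constants. The lower bounds are proved for the loss of [1], which has $m-1$ independent negatives.

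**Remaining gaps.** The exponent $2/3$ is sharp for the loss, but we do not know whether it is sharp for the risk of minimizers in Corollary 1. The logarithmic factor in Theorem 4 may be removable. Theorem 3 leaves open the order of the gain when $\rho\gtrsim m^{-1/2}$.
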